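# Nonparametric Bayesian Multiple Change-Point Detection with Reduced Communication: How Many Sensors Replace a Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must detect one change point in each of $K$ independent data streams. It can observe a proportion $q$ of the active streams per time slot and must keep the false discovery rate (FDR) below $\alpha$. The change points are independent and geometric with known parameter $\rho$. The pre- and post-change distributions are unknown and may differ between sensors. We construct a procedure that controls the FDR for all such distributions and every $K$.

For a fixed finite alphabet and fixed $q$, its stopping rule is optimal among distribution-free rules for every population of sensors, up to a factor in $\alpha$ that is polynomial in $|\log\alpha|$, $1/\rho$ and $\log K$. Up to factors of the same kind, it matches the rule that knows the population once $K$ exceeds $\alpha^{-2}$.

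We then study the optimal average detection delay over all sampling and stopping rules when the sensors in fact share two distributions with finite Kullback–Leibler divergences, $\alpha\to0$, and $K=\alpha^{-\gamma+o(1)}\to\infty$. For fixed $\rho$ we determine it to first order for every $\gamma$. For rare changes, meaning $\rho|\log\alpha|\to0$ and $\log(1/\rho)=o(|\log\alpha|)$, it is quadratic in $|\log\alpha|$ when $\gamma<2$ and linear when $\gamma>2$. Both constants are explicit, and the second equals the constant for known distributions.

## I. Introduction

Large sensor networks are often deployed to report, location by location, that a monitored process has changed. The Bayesian theory of this task [2], [3] usually assumes known distributions before and after the change. This assumption is hardest to meet when the network is large, because the sensors differ and calibrating each of them consumes communication.

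When many changes are declared, a natural error criterion is the false discovery rate (FDR). Bayesian procedures for parallel streams under the FDR and related criteria were developed in [4]–[6] for known distributions. Non-Bayesian error control through e-detectors was studied in [7]. Single-stream detection with limited sampling was treated in [8], [9]. Nitzan, Halme and Koivunen [1] combined FDR control with a sampling constraint. Their fusion center (FC) observes the proportion $q$ of active sensors with the highest posterior probabilities of change. Their simulations show that FDR control can fail under model uncertainty, and they pose the nonparametric version of the problem as future work.

Unknown distributions have been studied mainly for a single stream. An unknown post-change distribution was handled by binning in [10]. Both distributions are unknown in [11]–[13]. In particular, it is shown in [12] that, under a global false alarm probability $\alpha$, a change at time $o(|\log\alpha|)$ is essentially undetectable. A geometric prior gives weight to such early changes, so the Bayesian problem cannot ignore them. Empirical Bayes methods [14] suggest learning from the other sensors, as was done for offline segmentation in [15]. However, the other sensors may follow different laws, and none of their observations is labeled as pre-change.

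In this paper, we solve the nonparametric FDR control problem posed in [1] for the geometric prior, and we ask how large the network must be before the missing model stops costing delay. Write $b=|\log\alpha|$. The contributions are:

1. We propose the audited generalized likelihood ratio (A-GLR) procedure. It controls the FDR for every $K$ and all sensor-specific distributions, without training data.
2. On a finite alphabet, we prove a nonasymptotic optimality property of its stopping rule, for every population and every $K$. For $q=1$, its average detection delay (ADD) exceeds that of the best distribution-free procedure of level $\alpha/\Lambda$ by at most three slots. For a fixed alphabet, $\Lambda$ is polynomial in $b$, $1/\rho$ and $\log K$.
3. We prove an identity that recovers the pre-change law of $m$ observations from $m+1$ unlabeled ones. On a finite alphabet it implies that $\alpha^{-2}$ sensors suffice to match the posterior threshold rule, up to factors of the same kind, however heterogeneous the sensors are.
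4. When the sensors in fact share distributions with finite divergences, we obtain matching first-order ADD bounds for every fixed $q$ in the regimes of Theorem 6. For rare changes, the optimal ADD drops from order $b^2$ to order $b$ as $K$ passes $\alpha^{-2}$. This gain is impossible if false alarms must be controlled sensor by sensor.
5. In the same setting, with $\rho\to0$ and $K$ below this threshold, the optimal ADD is attained by first observing the sensors that are *not* suspected of a change. This reverses the priority used in [1].

Several tools are borrowed. Optimizing over a confidence set of priors is the localization idea of [16]. Matching it with a two-point Hellinger bound follows [17]. The bracketing argument is that of [18], and the normalization of maximized likelihoods is due to [19].

Section II formulates the problem and Section III describes the procedure. Section IV treats the stopping rule, and Section V the optimal ADD under the sampling constraint. An example and conclusions appear in Sections VI and VII.

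## II. Bayesian problem formulation

There are $K$ independent streams $\{X_n^{(k)}\}_{n\ge1}$ with values in a standard Borel space. The change points $t_k$ are i.i.d. with
$$S(n)=P(t_k>n)=(1-\rho)^n=e^{-dn},\qquad d=|\log(1-\rho)|,$$
where $\rho\in(0,1)$ is known. Given $t_k$, the observations of sensor $k$ are independent, with law $F_0^{(k)}$ before slot $t_k$ and law $F_1^{(k)}$ from that slot on.

A *configuration* is a fixed list of the $K$ pairs $(F_0^{(k)},F_1^{(k)})$. A *population* is a distribution $\Pi$ on pairs. Under $\Pi$, the pairs are drawn i.i.d., independently of the change points. No minimal size of change is assumed.

Let $K_n$ be the number of active (undeclared) sensors at the start of slot $n$, and let $q\in(0,1]$. Using past observations and independent randomization, the FC selects a set $s_n$ of at most $\lceil qK_n\rceil$ active sensors. It receives their current observations and may then declare changes. Let $T_k$ be the slot at which sensor $k$ is declared, and write $\operatorname{avg}_k=\frac1K\sum_k$. As in [1],
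$$\mathrm{FDR}=E\left[\frac{\#\{k:T_k<t_k\}}{\max\{1,\#\{k:T_k<\infty\}\}}\right],\qquad \mathrm{ADD}=\operatorname{avg}_kE(T_k-t_k)^+ .$$
Hence
$$\mathrm{FDR}\ge \operatorname{avg}_kP(T_k<t_k),\tag{1}$$
with equality if every $T_k$ is finite.

A procedure is *distribution-free at level $\alpha$* if $\mathrm{FDR}\le\alpha$ under every population. We compare two quantities:

- $\mathrm{ADD}^*(\alpha)$ is the infimum of the ADD under $\Pi$ over distribution-free procedures. These may be tuned to $\Pi$, as long as they remain valid under all populations.
- $\mathrm{ADD}^\circ(\alpha)$ is the infimum over *oracle* procedures, which need $\mathrm{FDR}\le\alpha$ under $\Pi$ only.

Clearly $\mathrm{ADD}^\circ\le\mathrm{ADD}^*$.

We use two standard facts about adaptive sampling. First, the likelihood of a transcript of selections, observations and declarations factorizes. There is one factor for each sensor, and one that does not depend on the sensors' laws. Second, the observations received from sensor $k$ may be generated by reading, in order, two i.i.d. *stacks* with laws $F_0^{(k)}$ and $F_1^{(k)}$, independent of the change points. The string received so far from a sensor is its *record*.

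## III. A-GLR detection procedure

Observations are quantized into $L\ge2$ cells, so records are strings over $[L]=\{1,\dots,L\}$. Let $p_\Pi^n$ be the law under $\Pi$ of the first $n$ quantized observations of a sensor. For $x\in[L]^m$, define
$$w_\Pi(x)=\int\prod_{i\le m}F_0(x_i)\,d\Pi,\qquad g(x)=\max_{0\le j\le m}\ \max_{F,F'}\ \prod_{i\le j}F(x_i)\prod_{i>j}F'(x_i).$$
Thus $w_\Pi$ is the pre-change likelihood averaged over the population, and $g$ is the largest likelihood of any model with one change. Whatever the sampling slots, the likelihood of a record $x$ under any population is at most $g(x)$.

Let $H$ be the smallest integer $H\ge3$ with $S(H)\le\alpha/4$. Set
$$N=(H+1)^{2L},\quad a=\frac{\alpha}{2N},\quad c=N\log(NK+1)+\log\frac{20H^2}{\alpha},\quad B=\frac{32cH}{q}.$$

A *class* is a set of strings whose initial segment and remaining segment have prescribed symbol counts. There are at most $N$ classes of strings of length at most $H$. A product law that changes at the split point is constant on the class, so it gives each member probability at most the reciprocal of the class size. Summing over classes gives
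$$\sum_{m=0}^H\sum_{x\in[L]^m}g(x)\le N.\tag{2}$$

The FC first chooses a uniformly random *reserve* of $r=\lfloor K/H\rfloor$ sensors. Within it, the FC chooses a uniformly random *audit set* $\mathcal A$ of size $A=\lfloor qr\rfloor$. Sensors outside the reserve are *working* sensors, and $K_n'$ of them are active at slot $n$. Slot $n\le H$ proceeds as follows.

1. Observe all sensors in $\mathcal A$ and at most $\lceil qK_n'\rceil$ active working sensors.
2. With $\mathcal L_n(\Pi')=\prod_{k\in\mathcal A}p^n_{\Pi'}(X_1^{(k)},\dots,X_n^{(k)})$, form the set of populations
$$\mathcal C_n=\{\Pi':\mathcal L_n(\Pi')\ge e^{-c}\sup\mathcal L_n\}.$$
3. For each active working sensor, minimize over the prefixes $x$ of its record, including the full record:
$$G_n^{(k)}=\min_x\ \sup_{\Pi'\in\mathcal C_n}\frac{w_{\Pi'}(x)}{g(x)}.$$
4. Declare every active working sensor that satisfies
$$S(n)\,G_n^{(k)}\le a.\tag{3}$$
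5. If $n=H$, declare all remaining sensors.

The sampling constraint holds because $A+\lceil qK_n'\rceil\le\lceil q(r+K_n')\rceil=\lceil qK_n\rceil$.

It remains to choose the working sensors in Step 1. A sensor becomes a *suspect*, permanently, once $G_n^{(k)}\le N^{-2}$. We use two sampling rules.

- **Suspects first**, with parameter $\eta\in[0,q]$. If there are at most $\eta K_n'$ active suspects, observe them all and fill the other places uniformly at random. Otherwise fill all places uniformly at random. The case $\eta=0$ is *uniform sampling*.
- **Suspects last.** During the first $n_0=\lceil b\min\{b,1/\rho\}^{1/2}\rceil$ slots, skip Step 4 and fill the places uniformly at random with non-suspects, taking all of them if there is room. Afterwards use uniform sampling.

The following lemma describes what the audit learns. Let $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$, and recall that the total variation distance satisfies $\mathrm{TV}\le h$. Define
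$$\mathcal B_n=\{\Pi':h^2(p_\Pi^n,p_{\Pi'}^n)\le B/K\}.$$

**Lemma 1.** *Suppose that the sensors are drawn from $\Pi$, or form a configuration with empirical distribution $\Pi$. Then the event*
$$\mathcal E=\{\Pi\in\mathcal C_n\subseteq\mathcal B_n\text{ for all }n\le H\}$$
*has probability at least $1-\alpha/(4H)$.*

**Theorem 2.** *For every $K$, every configuration and every sampling rule in Step 1, the A-GLR procedure satisfies $\mathrm{FDR}\le\alpha$. This remains true if Step 4 is skipped in some slots. In particular, the procedure is distribution-free.*

*Proof.* Both statements are proved in Appendix A. ∎

## IV. Optimality of the A-GLR stopping rule

In this section the observation space is the finite alphabet $[L]$, the sensors are drawn from an arbitrary population $\Pi$, and Step 4 is never skipped. For a sensor with record $x$ at slot $n\le H$, put
$$Z_n^{(k)}=S(n)\sup_{\Pi'\in\mathcal B_n}\frac{w_{\Pi'}(x)}{g(x)}.$$
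On $\mathcal E$, the A-GLR procedure declares a working sensor no later than the first slot with $Z_n^{(k)}\le a$. The next theorem shows that a distribution-free procedure of somewhat smaller level can rarely stop before this condition holds.

**Theorem 3.** *Let $\Lambda=11BN^3H^2$. Every procedure that is distribution-free at level $\alpha/\Lambda$, whatever its sampling rule, satisfies*
$$\operatorname{avg}_kP_\Pi\big(T_k\le H,\ Z^{(k)}_{T_k}>a\big)\le\frac1H.\tag{4}$$
*Consequently, for $q=1$ and all $K$, $\alpha$, $\rho$ and $\Pi$,*
$$\mathrm{ADD}^*(\alpha)\le \mathrm{ADD}_{\text{A-GLR}}\le \mathrm{ADD}^*(\alpha/\Lambda)+3.$$

*Proof.* See Appendix B. ∎

To compare with the oracle, we must know how far $w_{\Pi'}$ can move within $\mathcal B_n$. It is not evident that $w_\Pi$ is identified by unlabeled data at all. The following identity shows that one additional observation identifies it. Write $w_\Pi(\varphi)=\sum_xw_\Pi(x)\varphi(x)$, and let $X^{-i}$ be the vector $(X_1,\dots,X_{m+1})$ of one sensor with its $i$th entry deleted.

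**Proposition 4.** *For every population $\Pi$ and every function $\varphi$ on $[L]^m$,*
$$w_\Pi(\varphi)=E_\Pi\Big[\varphi(X^{-(m+1)})+\sum_{i=1}^m\frac{P(t\le i)}{P(t=i+1)}\big(\varphi(X^{-(i+1)})-\varphi(X^{-i})\big)\Big].\tag{5}$$
*If $0\le\varphi\le1$, then for all populations $\Pi,\Pi'$,*
$$|w_{\Pi'}(\varphi)-w_\Pi(\varphi)|\le\frac{2\,\mathrm{TV}(p_\Pi^{m+1},p_{\Pi'}^{m+1})}{\rho^2S(m)}.\tag{6}$$

*Proof.* By linearity, it suffices to prove (5) for a single pair $(F_0,F_1)$. Let $\mu_i$ be the mean of $\varphi$ under $F_0^{\otimes i}\otimes F_1^{\otimes(m-i)}$. Given $t$, the vectors $X^{-(i+1)}$ and $X^{-i}$ have the same law unless $t=i+1$. In that case they have $i$ and $i-1$ pre-change entries, respectively. Hence
$$E[\varphi(X^{-(i+1)})-\varphi(X^{-i})]=P(t=i+1)(\mu_i-\mu_{i-1}).$$
Also,
$$E\varphi(X^{-(m+1)})=E\mu_{\min\{t-1,m\}}=\mu_m-\sum_{i=1}^mP(t\le i)(\mu_i-\mu_{i-1}).$$
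So the right side of (5) equals $\mu_m$.

Inequality (6) is trivial for $m=0$. For $m\ge1$, each $E\varphi(X^{-i})$ changes by at most TV when $\Pi$ is replaced by $\Pi'$. The absolute values of the coefficients in (5) sum to at most
$$1+\frac2\rho\sum_{i=1}^m\big((1-\rho)^{-i}-1\big)\le\frac{2}{\rho^2S(m)}.\qquad∎$$

Like Robbins' formula [14], identity (5) expresses an unobservable quantity through the marginal law of the data. Let $\pi_n^{(k)}$ be the posterior probability of $\{t_k\le n\}$ under the true population.

**Theorem 5.** *Suppose that $K\ge64BN^3/(\rho^4\alpha^2)$. On $\mathcal E$, under any sampling rule, a working sensor with $\pi_n^{(k)}\ge1-\alpha/(4N)$ is declared by slot $n+1$. Consequently, for $q=1$ and every $\Pi$,*
$$\mathrm{ADD}_{\text{A-GLR}}\le \mathrm{ADD}^\circ\Big(\frac{\alpha}{4NH}\Big)+4.$$

*Proof.* See Appendix C. ∎

Since $B$ grows only logarithmically with $K$, the condition asks for $\alpha^{-2}$ sensors, up to a factor polynomial in $b$ and $1/\rho$ when $L$ and $q$ are fixed. The next section shows that the exponent $2$ cannot be lowered in general.

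## V. ADD analysis under the sampling constraint

We now optimize the sampling rule as well, and return to a general observation space. The ADD is evaluated in the model of [1], where $\Pi$ is a point mass at $(f_0,f_1)$. The FDR must still be controlled under every population. Assume that
$$I=D(f_1\|f_0)\in(0,\infty),\qquad J=D(f_0\|f_1)\in(0,\infty).$$
Fix $q$, and let $\alpha\to0$ and $K\to\infty$ in such a way that
$$\frac{\log K}{b}\to\gamma\in[0,\infty],\qquad \log\frac1\rho=o(b).\tag{7}$$
Put $\beta=(1-\gamma/2)^+$. The A-GLR procedure uses quantizers from a fixed nested sequence of finite partitions that generates the $\sigma$-algebra. They are refined slowly enough that $L\log H=o(b)$, so that $\log N=o(b)$. Competing procedures may use unquantized observations.

Define
$$v(u)=\int_0^u\min\{1,qe^y\}\,dy,\qquad \Psi(\sigma)=\int_0^\infty e^{-u}(\sigma-v(u))^+du.$$
Since $\Psi'(\sigma)=1-e^{-v^{-1}(\sigma)}$, integration gives
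$$\Psi(\sigma)=\begin{cases}\sigma-q\log(1+\sigma/q),&\sigma\le1-q,\\ \sigma-q\log(1/q)-q(1-e^{1-q-\sigma}),&\sigma>1-q.\end{cases}$$

**Theorem 6.** *Under these assumptions the following hold.*

*(i) If $\rho$ is fixed, then*
$$\mathrm{ADD}^*\sim b\,\max\Big\{\frac1{qI+d},\ \frac\beta d\Big\},\qquad \mathrm{ADD}^\circ\sim\frac b{qI+d}.$$

*(ii) If $\rho\to0$ and $\gamma<2$, then $\mathrm{ADD}^\circ=O(b)$, whereas*
$$\mathrm{ADD}^*\sim\frac J{d^2}\,\Psi\Big(\frac{\beta bd}J\Big).$$
*In particular, if $\rho b\to0$, then $\mathrm{ADD}^*\sim\beta^2b^2/(2qJ)$.*

*(iii) If $\rho\to0$ and $\gamma>2$, then*
$$(1-o(1))\frac bI\le \mathrm{ADD}^\circ\le\mathrm{ADD}^*\le(1+o(1))\frac b{qI}.$$
*If also $\rho b\to0$, then $\mathrm{ADD}^*\sim\mathrm{ADD}^\circ\sim b/I$.*

*The A-GLR procedure attains all the upper bounds on $\mathrm{ADD}^*$ without knowing $f_0$ or $f_1$. It uses the suspects-last rule in (ii), the suspects-first rule with $\eta=\min\{q,\sqrt{\rho b}\}$ in the last claim of (iii), and uniform sampling otherwise.*

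*Proof.* The lower bounds are proved in Appendix D and the upper bounds in Appendix E. ∎

The oracle delay in (i) has the form found for a single stream in [9]. The distribution-free delay matches it exactly when $\gamma\ge2qI/(qI+d)$. For $\gamma=0$ it is $b/d$, the delay of a rule that takes no observations.

The exponent $2$ has a simple origin. A sensor whose pre-change law is $f_1$ resembles a sensor that changed in the first slot. The number of the latter fluctuates by about $\sqrt{\rho K}$, so a proportion $\sqrt{\rho/K}$ of the former can go unnoticed. The FC can afford to misjudge them only if this proportion is below $\alpha$. Otherwise each sensor must show that it once followed a different law. Each pre-change observation supplies $J$ units of this evidence, which is why the reverse divergence appears and why pre-change sensors deserve the bandwidth.

**Remark 1.** The FDR criterion is essential. If $P(T_k<t_k)\le\alpha$ is required for each sensor and every configuration, the lower bounds in (i) and (ii) hold with $\beta=1$ for every $\gamma$.

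**Remark 2.** Consider a distribution-free procedure that does not favor pre-change sensors, in the sense that $\operatorname{avg}_kP(k\in s_n\mid t_k\ge n)\le q+o(1)$ uniformly in $n$. It obeys the lower bound in (ii) with $v(u)$ replaced by $qu$. It is therefore strictly suboptimal when $q<1$ and $\rho b$ has a finite positive limit.

Both remarks are proved at the end of Appendix D.

## VI. Gaussian distribution scenario

We evaluate the formulas for the example of [1], where $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$ and $I=J=1/2$. The values below are limits given by Theorem 6, not simulation results. For $\rho=0.01$, the limit of $\mathrm{ADD}^*/b$ is:

| | $\gamma=0$ | $\gamma=1$ | $\gamma=1.5$ | $\gamma\ge2$ | Oracle |
|---|---|---|---|---|---|
| $q=0.3$ | 99.5 | 49.7 | 24.9 | 6.25 | 6.25 |
| $q=1$ | 99.5 | 49.7 | 24.9 | 1.96 | 1.96 |

In the first three columns, more sensors reduce the delay and more bandwidth does not.

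When $\rho b\to0$, the roles change. For $\gamma<2$ the ADD is asymptotic to $\beta^2b^2/q$, so halving the bandwidth doubles the delay. For $\gamma>2$ it is asymptotic to $2b$ for every $q$.

Between these regimes, take $q=0.3$ and $\beta bd/J\to1$. Then $\Psi(1)\approx0.561$. The corresponding value in Remark 2 is about $0.711$, which is $27\%$ larger.

## VII. Conclusion

Under a known geometric prior, the FDR in multiple change-point detection can be controlled under a sampling constraint with no knowledge of the sensors' distributions. The cost in delay depends on the network size. On finite alphabets, the proposed stopping rule is nearly optimal for every population and nearly matches the oracle rule beyond about $\alpha^{-2}$ sensors. For identical sensors and rare changes, this size separates quadratic from linear delay in $|\log\alpha|$.

The factors $N$ and $\Lambda$ are not optimized, and the procedure is conservative at moderate $\alpha$. We have not determined the optimal sampling rule for heterogeneous populations with $q<1$, the boundary case $\gamma=2$ as $\rho\to0$, or the constant in Theorem 6(iii) when $\rho b\not\to0$. A known minimal change size could also alter the lower bounds.

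## Appendix A: Proofs of Lemma 1 and Theorem 2

**Lemma 1.** If $A=0$, then $\mathcal C_n$ contains all populations. Also $K<2H/q$, so $B/K>2\ge h^2$, and $\mathcal E$ is certain. Let $A\ge1$. Then $A\ge qK/(4H)$.

Fix $n\le H$ and write $p=p_\Pi^n$. For every $\varphi\ge0$,
$$E\prod_{k\in\mathcal A}\varphi(X_1^{(k)},\dots,X_n^{(k)})\le\Big(\sum_xp(x)\varphi(x)\Big)^A.\tag{8}$$
Under a population this is an equality. For a configuration it is Maclaurin's inequality: the mean product over all $A$-subsets of a list of nonnegative numbers is at most the $A$th power of their mean.

Every $p'=p_{\Pi'}^n$ is a mixture of the uniform laws on at most $N$ classes. Round the weights up to multiples of $1/(NA)$. This gives a *bracket* $u\ge p'$ of total mass at most $1+1/A$, and $h^2(u,p')\le\sum(u-p')\le1/A$. There are at most $(NK+1)^N$ brackets. Below, products run over the audited records, on which $p>0$ almost surely.

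If $\Pi\notin\mathcal C_n$, some bracket satisfies $\prod u/p>e^c$. By (8) and Markov's inequality, this has probability at most $e^{1-c}$ for each bracket.

If $\Pi'\in\mathcal C_n$, its bracket satisfies $\prod u/p\ge e^{-c}$. We have $\sum\sqrt{up}\le1+\frac1{2A}-\frac12h^2(p,u)$. Apply (8) to $\varphi=\sqrt{u/p}$. For a bracket with $h^2(p,u)\ge3c/A$, this gives
$$P\Big(\prod u/p\ge e^{-c}\Big)\le e^{c/2}e^{1/2-3c/2}=e^{1/2-c}.$$

The union of these events over all brackets and slots has probability at most $5H(NK+1)^Ne^{-c}=\alpha/(4H)$. Outside it, $\Pi\in\mathcal C_n$, and every $\Pi'\in\mathcal C_n$ satisfies
$$h^2(p,p')\le\big(\sqrt{3c/A}+\sqrt{1/A}\big)^2\le 8c/A\le B/K.\qquad∎$$

**Theorem 2.** Let $\Pi$ be the empirical distribution of the configuration. For each string $x$, let $n(x)$ be the least $n\ge0$ with $S(n)w_\Pi(x)\le a\,g(x)$. This number is deterministic.

On $\mathcal E$, a false declaration of sensor $k$ in Step 4 requires its pre-change stack to begin with a string $x$, of length at most $H$, for which $t_k>n(x)$. The stack is independent of $t_k$. Averaged over $k$, the probability of this event is therefore at most
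$$\sum_xw_\Pi(x)S(n(x))\le a\sum_xg(x)\le\alpha/2,$$
by (2). Step 5 contributes at most $S(H)\le\alpha/4$, and $P(\mathcal E^c)\le\alpha/4$. All sensors are declared, so equality holds in (1) and $\mathrm{FDR}\le\alpha$. Averaging over configurations gives the claim for populations. ∎

## Appendix B: Proof of Theorem 3

Fix $n\le H$ and a vector $\nu$ of symbol counts. The value $w_{\Pi'}(x)$ depends on $x$ only through its counts. Since $\mathcal B_n$ is weakly compact, one $\Pi'\in\mathcal B_n$ maximizes it for all strings with counts $\nu$. Put
$$\varepsilon=\frac1{2B},\qquad \Pi''=(1-\varepsilon)\Pi+\varepsilon\Pi',$$
and let $p,p',p''$ be the corresponding laws of $n$ observations. Since $p''\ge\varepsilon(p+p')$,
$$\chi^2(p\|p'')=\sum\frac{\varepsilon^2(p-p')^2}{p''}\le\varepsilon\sum\frac{(p-p')^2}{p+p'}\le2\varepsilon h^2(p,p')\le\frac1K.$$

Let $E_k$ be the event that $T_k=n$, the record of sensor $k$ has counts $\nu$, and $Z_n^{(k)}>a$. Let $\tilde P_k$ be the law under which sensor $k$ is drawn from $\Pi$ and all other sensors from $\Pi''$. By the Cauchy–Schwarz inequality,
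$$P_\Pi(E_k)^2\le(1+1/K)^{K-1}\tilde P_k(E_k)\le e\,\tilde P_k(E_k).\tag{9}$$

Take a transcript in $E_k$ in which sensor $k$ has record $x$. Compare its probability under $\tilde P_k$ with its probability jointly with $\{t_k>n\}$ under $\Pi''$. Only the factor of sensor $k$ differs. In the first case that factor is at most $g(x)$. In the second it is
$$S(n)w_{\Pi''}(x)\ge\varepsilon S(n)w_{\Pi'}(x)>\varepsilon a\,g(x).$$
Hence $\varepsilon a\tilde P_k(E_k)\le P_{\Pi''}(T_k<t_k)$. By (1) under $\Pi''$, (9) and Jensen's inequality,
$$\operatorname{avg}_kP_\Pi(E_k)\le\sqrt{\frac{e\alpha}{\varepsilon a\Lambda}}=\sqrt{\frac{4eBN}\Lambda}\le\frac1{NH}.$$
There are at most $H(H+1)^L\le N$ pairs $(n,\nu)$. Summing over them proves (4).

For $q=1$, we may assume that the competing procedure observes every active sensor, since it can ignore data. Run both procedures on the same streams. The A-GLR procedure declares sensor $k$ no later than the competitor unless $k$ is in the reserve, $\mathcal E$ fails, or the event in (4) occurs. These exceptions have average probability at most $3/H$, and the A-GLR delay never exceeds $H$. ∎

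## Appendix C: Proof of Theorem 5

Let $n<H$, since otherwise Step 5 gives the first claim. Let $x$ be the record at slot $n$, of length $m\le n$, and let $\mathcal T$ be the set of its rearrangements. The product law of the empirical distribution of $x$ gives $\mathcal T$ probability at least $(m+1)^{-L}$ [20, Sec. 11.1]. Hence $|\mathcal T|\,g(x)\ge N^{-1/2}$.

By Bayes' rule, $1-\pi_n^{(k)}\ge S(n)w_\Pi(x)/g(x)$. Apply (6) to the indicator of $\mathcal T$. For every $\Pi'\in\mathcal B_{n+1}$, this gives
$$S(n+1)\frac{w_{\Pi'}(x)}{g(x)}\le1-\pi_n^{(k)}+\frac2{\rho^2}\sqrt{\frac{BN}K}\le1-\pi_n^{(k)}+\frac\alpha{4N}.$$
The string $x$ is a prefix of the record at slot $n+1$. So on $\mathcal E$, condition (3) holds at that slot whenever $1-\pi_n^{(k)}\le\alpha/(4N)$.

An oracle procedure of level $\alpha/(4NH)$ with finite ADD satisfies $\operatorname{avg}_kE(1-\pi^{(k)}_{T_k})\le\alpha/(4NH)$. By Markov's inequality, $1-\pi_{T_k}^{(k)}>\alpha/(4N)$ has average probability at most $1/H$. The comparison at the end of Appendix B now applies, with one additional slot. ∎

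## Appendix D: Lower bounds in Theorem 6

Replace each $T_k$ by $\min\{T_k,H\}$. This does not increase the ADD. By (1), it leaves
$$\operatorname{avg}_kP(T_k<t_k)\le\alpha+S(H)\le2\alpha\tag{10}$$
under every population for which the FDR was controlled.

### 1) Oracle bounds

Let $M_k'$ be the number of post-change observations received from sensor $k$, and let $Y_k'$ be the sum of $\log(df_1/df_0)$ over them. Let $Q_k^0$ be the law under which the observations of sensor $k$ are i.i.d. $f_0$ regardless of $t_k$, with the other sensors unchanged. A change of measure gives
$$E\,e^{-dT_k-Y_k'}=E_{Q_k^0}S(T_k)=P(T_k<t_k).$$
Jensen's inequality, Wald's identity $EY_k'=I\,EM_k'$, and (10) yield
$$\operatorname{avg}_k\big(d\,ET_k+I\,EM_k'\big)\ge b-\log2.\tag{11}$$
Also, $\operatorname{avg}_kET_k\le\mathrm{ADD}+1/\rho$.

The sampling constraint gives $\sum_kM_k'\le q\sum_kT_k+H$. For fixed $\rho$ we have $H/K=o(b)$, so (11) implies $\mathrm{ADD}\ge(1-o(1))b/(qI+d)$.

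For $\rho\to0$, use $M_k'\le(T_k-t_k)^++1$ in (11). This gives $\mathrm{ADD}\ge(1-o(1))b/I$.

### 2) A bound for distribution-free procedures

Suppose that $\beta>0$. Fix $0<\delta<\beta/2$, and set $z=(\beta-\delta)b$ and $\varepsilon=\frac12\sqrt{\rho/K}$. Let $\Pi''$ give mass $1-\varepsilon$ to $(f_0,f_1)$ and mass $\varepsilon$ to $(f_1,f_1)$.

Inequality (10) holds under $\Pi''$. This remains so if pairs with equal laws are excluded from the model: use $(f_1,(1-\kappa)f_1+\kappa f_0)$ and let $\kappa\to0$, since only $H$ slots are involved.

Let $p$ and $p''$ be the laws of the first $H$ unquantized observations of a sensor under $\Pi$ and $\Pi''$. Since $p\ge\rho f_1^{\otimes H}$, the density $\phi=df_1^{\otimes H}/dp$ is at most $1/\rho$. Therefore
$$\chi^2(p\|p'')=E_p\frac{\varepsilon^2(\phi-1)^2}{1-\varepsilon+\varepsilon\phi}\le\frac{2\varepsilon^2}\rho\le\frac1K.$$
So the comparison (9) applies, with $\tilde P_k$ defined as in Appendix B.

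Let $M_k$ be the number of pre-change observations received from sensor $k$, and let $Y_k$ be the sum of $\log(df_0/df_1)$ over them. Obtain $Q_k^1$ from $\tilde P_k$ by giving sensor $k$ the pair $(f_1,f_1)$. Under $Q_k^1$, the time $T_k$ is independent of $t_k$. Thus
$$\tilde P_k(dT_k+Y_k\le z)=E_{Q_k^1}\big[e^{Y_k};\,dT_k+Y_k\le z\big]\le e^zE_{Q_k^1}S(T_k)\le\frac{e^z}\varepsilon P_{\Pi''}(T_k<t_k).$$
By (7), (9) and (10),
$$\operatorname{avg}_kP(dT_k+Y_k\le z)\le\sqrt{2e^{1+z}\alpha/\varepsilon}=e^{-\delta b/2+o(b)}.$$

Outside this event, $d(T_k-t_k)^+\ge(z-Y_k^+-dt_k)^+$. The right side is at most $z$, and $z/d=e^{o(b)}$. Consequently,
$$\mathrm{ADD}\ge\frac1d\operatorname{avg}_kE(z-Y_k^+-dt_k)^+-o(1).\tag{12}$$

For fixed $\rho$, both $EY_k^+$ and $Et_k$ are bounded. Then (12) gives $\mathrm{ADD}\ge(\beta-\delta)b/d-O(1)$. Letting $\delta\to0$ completes the lower bound in (i).

### 3) The lower bound in (ii)

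The set $s_{i+1}$ is chosen from data up to slot $i$. For $i<n$, we therefore have
$$P(k\in s_{i+1}\mid t_k=n+1)=P(k\in s_{i+1}\mid t_k>i)\le\min\Big\{1,\frac{P(k\in s_{i+1})}{S(i)}\Big\}.$$
Let $n_1=\lceil b/(qJ)\rceil$. Uniformly for $n\le n_1$, averaging over $k$ gives
$$\operatorname{avg}_kE[M_k\mid t_k=n+1]\le\sum_{i=0}^{n-1}\min\Big\{1,\frac{\lceil qK\rceil}Ke^{di}\Big\}\le\frac{v(dn)}d+o(b).\tag{13}$$

Let $\xi_1,\xi_2,\dots$ be the values of $\log(df_0/df_1)$ along the pre-change stack, and put $\Delta=\max_{j\le n_1}|\sum_{i\le j}(\xi_i-J)|$. This variable is independent of $t_k$. The law of large numbers and uniform integrability give $E\Delta=o(b)$.

On $\{t_k\le n_1+1\}$ we have $Y_k^+\le JM_k+\Delta$ and $dt_k=o(b)$. Apply Jensen's inequality in (12), conditionally on $t_k$. For small $\alpha$,
$$\mathrm{ADD}\ge\frac\rho d\sum_{n\ge0}e^{-dn}\Big((\beta-2\delta)b-\frac{Jv(dn)}d\Big)^+-o(1).$$
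The terms with $n>n_1$ vanish because $v(u)\ge qu$. The summand is nonincreasing in $n$, so the sum is at least the corresponding integral. That integral equals $(J/d^2)\Psi((\beta-2\delta)bd/J)$.

The derivative $\Psi'$ is concave and vanishes at zero, so $\Psi(\lambda\sigma)\le\lambda^2\Psi(\sigma)$ for $\lambda\ge1$. Since $\rho/d\to1$, letting $\delta\to0$ gives the lower bound in (ii).

For Remark 1, repeat part 2 with the other sensors left unchanged. Sensorwise control gives $E_{Q_k^1}S(T_k)\le2\alpha$ directly, so (12) holds with $z=(1-\delta)b$. For Remark 2, the right side of (13) becomes $qn+o(b)$. ∎

## Appendix E: Upper bounds in Theorem 6

Fix a small $\delta>0$. Constants in $O(\delta)$ do not depend on $\delta$ or $\alpha$. In each case we let $\alpha\to0$ first and then $\delta\to0$.

### 1) Regular sensors

Divergences computed on nested generating partitions increase to the unquantized divergence [21]. Fix a partition in our sequence on which the two divergences exceed $(1-\delta)I$ and $(1-\delta)J$. For small $\alpha$, the quantizer of the procedure refines it. In this appendix, empirical distributions, divergences and Euclidean norms refer to this fixed partition.

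By lower semicontinuity, there is $\zeta>0$ such that
$$\|U-f_0\|\le2\zeta,\ \|V-f_1\|\le2\zeta\ \Longrightarrow\ D(V\|U)\ge(1-\delta)I,\ \ D(U\|V)\ge(1-\delta)J.\tag{14}$$

Let $\lambda_n$ be the conditional probability, given the past, that a given working sensor is selected at slot $n$. Call the sensor *regular* if the following hold.

- **(R1)** In each stack, for every $j\ge\delta b$, the empirical distribution of the first $j$ entries is within $\zeta$ of their law.
- **(R2)** In every interval of $\ell$ slots within $[1,H]$, the sensor is observed at least $\sum\lambda_n-\delta\max\{\ell,b\}$ times, where the sum is over that interval.
- **(R3)** No prefix $x$ of its quantized pre-change stack, of length at most $H$, satisfies $w_\Pi(x)\le g(x)/N^2$.

By the Hoeffding and Azuma inequalities and $\log H=o(b)$, conditions (R1) and (R2) fail with probability exponentially small in $b$. By (2), condition (R3) fails with probability at most $1/N$. So for small $\alpha$, a sensor is irregular with probability at most $2/N$.

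All delays are at most $H$. Hence irregular sensors, the reserve and $\mathcal E^c$ together contribute $O(1)$ to the ADD. From now on we consider a regular working sensor on $\mathcal E$. By (R3), it is not a suspect before its change.

### 2) A bound on the statistic

Suppose that the record $x$ contains $m_0$ pre-change and $m_1\ge\delta b$ post-change observations. Let $\bar\gamma=\min\{\gamma,4\}$. We claim that
$$G_n^{(k)}\le e^{-(1-\delta)Im_1}+e^{-\bar\gamma b/2-\Phi+o(b)},\tag{15}$$
where $\Phi=0$ if $m_0<\delta b$, and $\Phi=\min\{(1-\delta)Jm_0,\ \zeta^2m_1/2\}$ otherwise.

Let $U$ and $V$ be the empirical distributions of the two segments. By the definition of $g$ and the data processing inequality, every law $F$ satisfies
$$\frac{\prod_iF(x_i)}{g(x)}\le e^{-m_0D(U\|F)-m_1D(V\|F)}.\tag{16}$$
If $\|F-f_0\|\le2\zeta$, then (14) bounds the right side by the first term of (15).

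For every $F$, the right side of (16) is at most $e^{-\Phi}$. To see this, let $m_0\ge\delta b$. If $\|F-f_1\|\le2\zeta$, then (14) gives $D(U\|F)\ge(1-\delta)J$. Otherwise $\|V-F\|\ge\zeta$, and Pinsker's inequality gives $D(V\|F)\ge\zeta^2/2$.

It remains to bound the mass of $\{\|F_0-f_0\|>2\zeta\}$ under $\Pi'\in\mathcal C_n$. Let $e_y$ be the unit vector of the cell containing $y$, and put $\varphi(y,y')=\langle e_y-f_0,e_{y'}-f_0\rangle\in[-2,2]$. Then $w_\Pi(\varphi)=0$. Since $n\ge m_1\ge3$, we may apply (6) to $(\varphi+2)/4$ and obtain
$$\int\|F_0-f_0\|^2d\Pi'=w_{\Pi'}(\varphi)\le\frac{8\sqrt{B/K}}{\rho^2S(2)}\le e^{-\bar\gamma b/2+o(b)}.$$
Markov's inequality and integration of (16) prove (15).

Finally, note that (3) reads $dn-\log G_n^{(k)}\ge b+\log(2N)$, and $\log(2N)=o(b)$.

### 3) Case (i)

Here $H=O(b)$ and $P(t_k>\delta b)\to0$, so we may assume that $t_k\le\delta b$. Uniform sampling has $\lambda_n\ge q$ while the sensor is active. By (R2), a sensor that is active at slot $n\le H$ has $m_1\ge qn-O(\delta)b$.

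By (15), it is declared once both $(qI+d)n$ and $dn+\bar\gamma b/2$ exceed $(1+O(\delta))b$. Hence
$$T_k\le b\max\Big\{\frac1{qI+d},\frac\beta d\Big\}+O(\delta)b.$$

### 4) Case (ii)

Under the suspects-last rule, $\lambda_n\ge q$ for an active sensor when it is not a suspect, and also whenever $n>n_0$. Choose $C=C(\delta)$ large. From slot $\max\{t_k,n_0\}+Cb$ on, a sensor that is still active has $m_1\ge4b\max\{1/I,1/\zeta^2\}$. The first term of (15) is then at most $e^{-2b}$, and
$$\Phi\ge\min\{(1-\delta)Jm_0-J\delta b,\ 2b\}.$$
Therefore, on $\{T_k\ge t_k\}$,
$$T_k-t_k\le n_0+Cb+2+\frac{(\beta'b-Jm_0)^+}d,\qquad \beta'=\beta+O(\delta).\tag{17}$$

The claimed ADD has order $\min\{b^2,b/d\}$, so $n_0+Cb+2$ is negligible. By passing to subsequences, we may assume that $bd$ converges in $[0,\infty]$.

*If $bd\to\infty$,* bound the last term of (17) by $\beta'b/d$. This suffices because $\Psi(\sigma)\sim\sigma$ as $\sigma\to\infty$.

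*If $bd\to0$,* use the following consequence of (R2):
$$m_0\ge(q-\delta)(t_k-1)-\delta b.\tag{18}$$
Since $P(t_k=n)\le\rho\le d$, the last term of (17) contributes at most
$$\sum_{n\ge0}\big((\beta'+J\delta)b-J(q-\delta)n\big)^+\le(1+O(\delta))\frac{\beta^2b^2}{2qJ}+O(b).$$
This suffices because $\Psi(\sigma)\sim\sigma^2/(2q)$ as $\sigma\to0$.

*If $bd$ has a finite positive limit,* the claimed ADD has order $H$, so events of probability $o(1)$ can be discarded. Let $\ell=\lceil3\delta b/q\rceil$. By (R2), a regular sensor with change point later than $\ell$ has $m_0\ge\delta b$. Within $\ell$ slots of its change, it either is a suspect already or has $m_1\ge\delta b$. In the latter case the right side of (15) is exponentially small in $b$, so the sensor becomes a suspect.

Thus a non-suspect at slot $n\le n_0$ is irregular, or has its change point at most $\ell$, or has it at least $n-\ell$. Apply Markov's inequality to the number of irregular sensors, and the Dvoretzky–Kiefer–Wolfowitz inequality to the change points. With probability tending to one, the proportion of non-suspects among the working sensors is at most $S(n)+O(\delta)$ for all $n\le n_0$.

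No sensor is declared in these slots. Each non-suspect therefore has
$$\lambda_n\ge\min\{1,qe^{dn}\}-O(\delta).$$
For $t_k\le3b/(qJ)$, which is less than $n_0$ for small $\alpha$, condition (R2) gives $m_0\ge v(dt_k)/d-O(\delta)b$. For larger $t_k$, (18) makes the last term of (17) zero. Since $dt_k$ converges in law to a standard exponential variable,
$$\mathrm{ADD}\le\frac J{d^2}\Big[\Psi\Big(\frac{(\beta+O(\delta))bd}J\Big)+o(1)\Big].$$

### 5) Case (iii)

Now $\bar\gamma/2>1$. By (15), the sensor is a suspect once $m_1\ge\delta b$, and it is declared once
$$m_1\ge m^*=\frac{(1+\delta)b}{(1-\delta)I}.$$
Under the suspects-first rule with $\eta\to0$, including uniform sampling, $\lambda_n\ge q-o(1)$ while the sensor is active. By (R2), it becomes a suspect, or is declared, within $O(\delta)b$ slots of its change. Also,
$$T_k-t_k\le(1+O(\delta))\frac b{qI}\le C_0b,\qquad C_0=\frac2{qI}.\tag{19}$$
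This proves the first upper bound in (iii).

Suppose further that $\rho b\to0$, so that eventually $\eta=\sqrt{\rho b}$. Consider the slots in $[t_k,t_k+C_0b]$ up to $H$. By (19), an active suspect in such a slot is irregular or has its change point within $C_0b$ of $t_k$. The expected number of such sensors is at most
$$1+2K/N+K\rho(2C_0b+1)=O(\rho bK)=o(\eta K).$$
Here we used $N\ge H\ge b/d$ and $\rho bK\to\infty$.

On the other hand, a working sensor whose change point exceeds $t_k+C_0b$ is active throughout these slots, unless it is declared falsely. The proportion of sensors with such change points converges in law to a uniform variable on $(0,1)$. The expected proportion declared falsely is at most $\alpha$, by Theorem 2. Hence the minimum of $K_n'/K$ over these slots is bounded away from zero in probability.

With probability tending to one, all active suspects are therefore observed in each of these slots. On that event, $T_k-t_k\le O(\delta)b+m^*+1$. Off it, (19) applies. Thus $\mathrm{ADD}\le(1+O(\delta))b/I+o(b)$.

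### 6) Oracle upper bounds

Replace $\mathcal C_n$ by $\{\Pi\}$ and use uniform sampling. The proof of Theorem 2 gives $\mathrm{FDR}\le\alpha$ under $\Pi$, and (15) holds without its second term for every $\gamma$. Part 3 then gives $\mathrm{ADD}^\circ\le(1+o(1))b/(qI+d)$ for fixed $\rho$. The derivation of (19) gives $\mathrm{ADD}^\circ=O(b)$ for $\rho\to0$. ∎
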